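# Near-Optimal Decision Trees for Neural Network Controllers From the Geometry of Their Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network (NN) controller with ReLU activations and an argmax output can be converted into an equivalent decision tree with linear tests. Existing conversions bound the size of the tree by counting the network's activation patterns. We bound it by the complexity of the policy itself. If the decision boundary consists of $n$ simplices in $\mathbb R^d$, with $d$ fixed, there is an exactly equivalent tree with $n^{O(\sqrt d\log^5 d)}$ nodes and depth $O(\log n)$. The result holds for arbitrary disjoint simplices, with no assumption on their coordinates, shapes or separation. For large $d$, it improves the $O(n^{d-1})$ bound of Paterson and Yao on binary space partitions. The exponent is optimal up to a polylogarithmic factor, even for networks with two hidden layers and two actions.

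## I. Introduction

Decision trees are attractive substitutes for NN controllers in safety-critical systems. Each leaf applies one action on one convex set, which is a convenient form for reachability analysis. Chang, Dahlin, Jain and Nuzzo [1] gave an exact conversion of ReLU–argmax controllers into trees and showed experimentally that it can speed up verification.

Their tree splits at every neuron that can change sign, whether or not the action changes. A large network with a simple policy may therefore yield a large tree. This leaves a basic question: *does a simple policy always have a small equivalent tree?*

Suppose that the decision boundary consists of $n$ simplices in $\mathbb R^d$. An equivalent tree is then essentially a binary space partition (BSP) for these simplices. In 1990, Paterson and Yao [2] constructed BSPs of size $O(n^{d-1})$ for $d\ge3$. To our knowledge this is still the best published bound in general dimension. It saves only a factor $n$ over cutting along every supporting hyperplane.

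This paper determines the exponent up to logarithmic factors. The contributions are the following.

- Any $n$ pairwise disjoint convex polyhedra of bounded complexity admit a point-location tree with $O(n^\alpha)$ nodes and depth $O(\log n)$, where $\alpha=O(\sqrt d\log^5 d)$ (Theorem 1). The polyhedra may touch, and their coefficients are arbitrary reals.
- The same bounds hold for an exactly equivalent tree of any controller whose decision boundary has $n$ such pieces, whatever the width and depth of the network (Theorem 2).
- The main tool concerns flats that need not be disjoint. For any $n$ flats of codimension at least $c$ and any regular probability measure, some convex set of measure $n^{-O((d/c)\log^5 d)}$ avoids them all (Proposition 1).

A short example shows that the exponent must be at least $\sqrt{2d}-O(1)$. The upper bounds are existence results for fixed $d$ and growing $n$. We do not bound the time needed to build the tree.

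## II. Related Work

*Conversion to trees.* Distillation gives approximate tree controllers [3]. Exact conversions [1], [4] follow the activation patterns of the network.

*Binary space partitions.* The worst-case size is $\Theta(n\log n/\log\log n)$ in the plane [5]. It is $\Theta(n^2)$ in three dimensions [2], where the lower bound goes back to Chazelle [6]. Sharper bounds are known for axis-parallel objects [7]. Tóth [8] surveys the area. Proposition 1 is a convex counterpart of Guth's polynomial partitioning for varieties [9], whose cells are curved.

*Techniques.* We use hierarchical random sampling [10] and Forster's isotropic position [11], which has also been used for point location [12]. The variational problem in Section IV-A is a worst-case form of the information bottleneck [13]. Its optimality conditions are strong data processing inequalities [14]. The repeated resampling in Lemma 1 resembles proofs of the spread lemma [15], and Lemma 2 is a form of operator scaling [16]. Section IV-B uses one object to eliminate many others, as in Yannakakis's protocol for clique versus independent set [17].

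## III. Preliminaries

Let $D=d+1$. The notation $O(\cdot)$ hides absolute constants, and subscripts indicate other dependencies. A *flat* is a nonempty proper affine subspace. A probability measure is *regular* if it has bounded density and bounded support. Entropy $H$, mutual information $I(\cdot\,;\cdot)$ and divergence $\mathrm{KL}$ use natural logarithms. Matrix norms are spectral norms.

### A. Controllers and Trees

An NN controller applies affine maps and ReLUs to a state $x\in\mathbb R^d$. It returns the index of its largest output, with ties going to the lowest index.

Each inner node of a *tree* tests whether an affine function of $x$ is positive. This is the soft decision tree model of [1], where a sigmoid is compared with $1/2$. Two tests determine a sign in $\{-,0,+\}$.

**Definition 1** *(Piece).* An $s$-piece is a nonempty set defined by at most $s$ linear equations and strict linear inequalities.

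**Definition 2** *(Description of a Policy).* A description of a policy is a family of pairwise disjoint pieces such that the policy is constant on each piece and on each convex set that avoids all the pieces.

For example, the relatively open simplices of a triangulated decision boundary form a description with $s=d+1$.

### B. Standard Facts

**(F1)** Any $t$ affine functions on $\mathbb R^d$ realize at most $(2t+1)^d$ sign vectors. A polytope with $t$ facets has a triangulation with at most $t^d$ full-dimensional simplices.

**(F2)** *($\varepsilon$-nets [18].)* In a finite weighted set system of VC dimension $v$, some $O_v(\varepsilon^{-1}\log(2/\varepsilon))$ elements hit every set of relative weight at least $\varepsilon$. A set system defined by a fixed first-order formula over the real field has bounded VC dimension.

**(F3)** *(Matrix Bernstein inequality [19, Thm. 6.1.1].)* Let $\hat Y$ be the average of $K$ independent copies of a random $D\times D$ matrix $M$ with $0\preceq M\preceq \mathrm{Id}$ and mean $Y$. Then
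$$\mathbb E\|\hat Y-Y\|\le\sqrt{2\|Y\|\ln(2D)/K}+\ln(2D)/(3K).$$

## IV. Transformation From Policy to Decision Tree

The main task is to find, for any regular measure, a heavy convex set that avoids the boundaries of the pieces. Faces of codimension above $\sqrt D$ are handled without using disjointness. The other faces are handled by using it. We then turn these convex sets into a cover, and covers into a tree.

### A. Flats of Large Codimension

Fix $\tau\in[1/D,1]$ and let $K=\lceil C\tau^{-1}\log^5D\rceil$, where $C$ is a large absolute constant. We say that $U$ is *generated from* $X$ if it is a finitely valued function of $X$ and fresh randomness.

**Lemma 1.** *Let $X,Z,F$ be finitely valued, with $Z$ and $F$ conditionally independent given $X$. Suppose that*
$$I(U;Z)\le\tfrac12 I(U;X)\quad\text{for all $U$ generated from $X$},\tag{1}$$
$$I(U;F\mid Z)\le\tfrac1{2K}I(U;X\mid Z)\quad\text{for all $U$ generated from $(X,Z)$}.\tag{2}$$
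*Let $M_F$ be $D\times D$ matrices with $0\preceq M_F\preceq\mathrm{Id}$ and $\mathbb EM_F\preceq\tau\,\mathrm{Id}$. Then*
$$\mathbb E\big\|\mathbb E[M_F\mid X]-\mathbb EM_F\big\|\le\tau/8 .$$

*Proof.* Write $Y=Y(X)=\mathbb E[M_F\mid X]$ and $\delta=\mathbb E\|Y-\mathbb EY\|$. Let $U_0$ be an entrywise rounding of $Y$ with $\|U_0-Y\|\le\zeta$, where $\zeta$ is a sufficiently large fixed power of $1/D$. Then $H(U_0)=O(D^2\log D)$. We can thus choose $J=O(\log D)$ with $2^{-J}H(U_0)\le\zeta^2$ and $J\zeta\le\tau/1000$.

We first show that $Z$ nearly determines $Y$. Let $U_{t+1}$ consist of $K$ fresh independent samples from the conditional law of $F$ given $(U_t,Z)$. By data processing, conditional independence of the samples, and (2),
$$I(U_{t+1};X\mid Z)\le I(U_{t+1};U_t\mid Z)\le K\,I(F;U_t\mid Z)\le\tfrac12I(U_t;X\mid Z).$$
Put $Y_t=\mathbb E[Y\mid U_t,Z]$. Then $\|Y_0-Y\|\le2\zeta$, and Pinsker's inequality gives $\mathbb E\|Y_J-\mathbb E[Y\mid Z]\|\le2\zeta$.

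Let $\hat Y_t$ be the average of $M$ over the samples in $U_{t+1}$. Its mean given $(U_t,Z)$ is $Y_t$, and $\mathbb E\|Y_t\|\le\tau+\delta$. By (F3) and the choice of $K$,
$$\mathbb E\|\hat Y_t-Y_t\|\le\varepsilon:=\frac{\tau+\delta}{80J^2}.$$
Now $Y_{t+1}=\mathbb E[Y_t\mid U_{t+1},Z]$, and $\hat Y_t$ is a function of $U_{t+1}$. Jensen's inequality therefore gives $\mathbb E\|Y_{t+1}-\hat Y_t\|\le\varepsilon$. Summing over $t$,
$$\mathbb E\|Y-\mathbb E[Y\mid Z]\|\le2J\varepsilon+4\zeta.\tag{3}$$

Next, run a stationary chain from $X_0=X$. Draw $Z_t$ from the law of $Z$ given $X=X_t$, and then $X_{t+1}$ from the law of $X$ given $Z=Z_t$. By (1),
$$I(U_0;X_{t+1})\le I(U_0;Z_t)\le\tfrac12I(U_0;X_t).$$
Hence $(U_0,X_J)$ is within total variation distance $\zeta$ of an independent pair. Using (3) twice for each step of the chain,
$$\delta\le\mathbb E\|Y(X_0)-Y(X_J)\|+4\zeta\le2J(2J\varepsilon+4\zeta)+4\zeta\le\frac{\tau+\delta}{20}+\frac{\tau}{50}.$$
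Thus $\delta\le\tau/8$. ∎

The *regions* of a finite set of hyperplanes are the components of the complement of their union.

**Lemma 2.** *Let $F$ be a finitely valued random flat of codimension at least $\tau D$, and let $\mu$ be regular. There are matrices $0\preceq M_F\preceq\mathrm{Id}$, unit vectors $v(x)\in\mathbb R^D$, and $O_d(1)$ hyperplanes such that:*

1. *$\mathbb EM_F\preceq\tau\,\mathrm{Id}$ and $\int v^\top(\mathbb EM_F)v\,d\mu\ge\tau/2$;*
2. *$v(x)^\top M_Fv(x)\le\tau/8$ whenever $F$ meets the region containing $x$.*

*Proof.* Let $\hat x=(1,x)$, and let $\hat F$ be the span of $\{\hat y:y\in F\}$. For $A\succ0$, define the symmetric matrix $\Pi_F(A)$ by
$$z^\top\Pi_F(A)z=\min_{y\in\hat F}(z-y)^\top A(z-y).$$
It is continuous and monotone in $A$, vanishes on $\hat F$, and satisfies $0\preceq\Pi_F(A)\preceq A$. The trace of $A^{-1}\Pi_F(A)$ is the codimension of $F$.

Consider the nondecreasing sequence
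$$A_0=\mathrm{Id},\qquad A_{t+1}=\mathrm{Id}+\tau^{-1}\mathbb E\,\Pi_F(A_t).$$
If it were bounded, its limit $A$ would be a fixed point. Multiplying by $A^{-1}$ and taking traces would give $D\ge\operatorname{tr}A^{-1}+D$, which is impossible. So $\hat x^\top A_t\hat x\to\infty$ outside a proper subspace. Fix $t$ such that $A=A_{t+1}$ satisfies $\int|\hat x|^2/(\hat x^\top A\hat x)\,d\mu\le1/2$, and set
$$M_F=A^{-1/2}\Pi_F(A_t)A^{-1/2},\qquad v(x)=\frac{A^{1/2}\hat x}{|A^{1/2}\hat x|}.$$
Then $M_F\preceq\mathrm{Id}$ and $\mathbb EM_F=\tau(\mathrm{Id}-A^{-1})$. This proves the first claim.

In the coordinates $z=A^{1/2}\hat x$, take all hyperplanes $z_k=(j/Q)z_l$ with integers $|j|\le Q$. A region fixes the signs of the coordinates and the index of the largest $|z_l|$. It also fixes each ratio $z_k/z_l$ to within $1/Q$. For a suitable $Q=O_d(1)$, any two points of a region therefore satisfy $|v(x)-v(y)|^2\le\tau/8$. The second claim follows because $M_Fv(y)=0$ for $y\in F$. ∎

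**Proposition 1.** *Given $n\ge1$ flats of codimension at least $\tau D$ and a regular measure $\mu$, some open simplex of measure $\Omega_d(n^{-8K-1})$ avoids all the flats.*

*Proof.* Let $\mathcal H$ be a finite set of hyperplanes, and consider its regions of positive measure. Let $L_X$ be the set of flats meeting the region $X$. Call $X$ *free* if $L_X$ is empty.

A *configuration* consists of a random non-free region $X$ with law $\mu'$, a variable $Z$ generated from $X$, and a probability vector $w_z$ on the flats for each value $z$. Put
$$\ell_X(F)=\mathbb E[-\ln w_Z(F)\mid X],\qquad S_X=\sum_{F\in L_X}e^{\ell_X(F)}.$$
The *cost* of the configuration is
$$\Phi=\mathrm{KL}(\mu'\|\mu)+2I(X;Z)+4K\,\mathbb E\ln S_X .$$
All three terms are nonnegative. They are determined by finitely many averages over $z$, so by Carathéodory's theorem a bounded number of values of $Z$ suffices. The cost is lower semicontinuous, so a minimizer exists.

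Let $\Psi(\mathcal H)=e^{-\min\Phi}\le1$, with $\Psi=0$ if all regions are free. Constant $Z$ and uniform $w$ give $\Psi(\emptyset)\ge n^{-8K}$.

Take a minimizer. Given $X$, draw $F\in L_X$ with probability $e^{\ell_X(F)}/S_X$, independently of $Z$. We check the hypotheses of Lemma 1.

For (1), condition $X$ on $U=u$, keeping the law of $Z$ given $X$ and the vectors $w_z$. The average cost over $u$ is $\Phi+I(U;X)-2I(U;Z)$. This must be at least $\Phi$.

For (2), toss an independent coin of bias $\theta$ and record it in $Z$. On success, replace $Z$ by $(Z,U)$ and use the conditional law of $F$ given $(Z,U)$ as the probability vector. The new values $\ell_X(F)$ are finite for $F\in L_X$ and affine in $\theta$. The derivative of the cost at $\theta=0$ is
$$2I(U;X\mid Z)+4K\big(H(F\mid Z,U)-\mathbb E[-\ln w_Z(F)]\big).$$
It is nonnegative, and $\mathbb E[-\ln w_Z(F)]\ge H(F\mid Z)$. This gives (2).

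Regard $\mu'$ as a regular measure that is proportional to $\mu$ within each region. Apply Lemma 2 to $\mu'$ and the marginal law of $F$. Adding its hyperplanes to $\mathcal H$ gives $\mathcal H'$. For a point $x\in X$, let $\kappa(x)$ be the probability, given $X$, that $F$ misses the new region of $x$. Lemmas 1 and 2 give
$$\frac\tau2-\frac\tau8\le\mathbb E\,v(x)^\top M_Fv(x)\le\frac\tau8+\int\kappa\,d\mu' .$$
Hence $\int\kappa\,d\mu'\ge\tau/4$.

On the regions in the support of $\mu'$, define
$$\chi=2\,\mathrm{KL}\big(\mathrm{law}(Z\mid X)\,\|\,\mathrm{law}(Z)\big)+4K\ln S_X\ \ge0 .$$
Then $\Phi=\mathrm{KL}(\mu'\|\mu)+\int\chi\,d\mu'$. Integrating over these regions and using Jensen's inequality,
$$\int e^{\kappa-\chi}\,d\mu\ge e^{\tau/4}\Psi(\mathcal H).$$
The free regions of $\mathcal H'$ contribute at most $e$ times their measure.

On the other regions, take the law proportional to $e^{\kappa-\chi}\mu$, with the old conditional laws of $Z$ and the old vectors $w_z$. The new mutual information is at most the average divergence from the old law of $Z$. Also, $\ln S_X$ has dropped by at least $\kappa$. The cost of this configuration is thus at most minus the logarithm of the contribution of these regions. Consequently,
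$$\Psi(\mathcal H')+e\,\mu(\text{free regions of }\mathcal H')\ge e^{\tau/4}\Psi(\mathcal H).$$

Iterate from $\mathcal H=\emptyset$. While the free regions have measure below $\tau n^{-8K}/24$, each round multiplies $\Psi$ by at least $1+\tau/8$. Since $\Psi\le1$, this stops with $O_d(\log 2n)$ hyperplanes. Intersect the free regions with a simplex containing the support of $\mu$, triangulate them, and take the heaviest simplex. By (F1), only a power of $\log 2n$ is lost. ∎

### B. Disjoint Flats of Small Codimension

Let $\Delta$ be an open simplex with barycentric coordinates $x_1,\dots,x_D$. We identify its points with positive rays in $\mathbb R^D$, and flats with linear subspaces. For a large absolute constant $C$, set
$$p=\frac1{32D^3},\quad J=\lceil\log_2(1/p)\rceil+1,\quad \theta_j=D^{-C(j+1)},\quad \eta=\theta_{J+1}.$$

Let $W\subseteq\Delta$ be open and convex. Join coordinates $k$ and $l$ if $\ln(x_k/x_l)$ varies by at most $\eta$ on $W$. The components of this graph are the *clusters* of $W$. Shrinking $W$ can only merge clusters.

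**Lemma 3.** *Let $\nu$ be a distribution on finitely many flats of codimension at most $\sqrt D$. Suppose that each flat meets $\Delta$ and that no two meet inside $\Delta$. Let $\mu$ be regular with $\mu(W)=1$. There is an intersection $W'$ of $W$ with $O_d(1)$ open halfspaces for which one of the following holds:*

*(a) $W'$ has fewer clusters than $W$, and $\mu(W')=\Omega_d(1)$.*

*(b) For some $\varepsilon\ge1/\gamma$, flats of total mass at least $\varepsilon$ miss $W'$, and $\mu(W')\ge e^{-\gamma\varepsilon}$. Here $\gamma=O(\sqrt D\log^4D)$.*

*Proof.* If one flat has mass at least $1/100$, cut along a hyperplane containing it and keep the heavier side. This gives (b), so assume there is no such flat.

**Step 1: normalization.** We choose an inner product on $\mathbb R^D$ for which $u=x/|x|$, with $x\sim\mu$, satisfies $\mathbb Euu^\top=\mathrm{Id}/D$. To obtain it, minimize $\mathbb E\ln|Tx|$ over $\det T=1$. Regularity bounds $\mathbb E\ln|\langle e,x\rangle|$ from below uniformly over unit vectors $e$, so the minimum is attained. The first-order condition is the required identity.

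It follows that every linear functional $f$ satisfies
$$\Pr\big[\,|f(u)|\ge|f|/\sqrt{2D}\,\big]\ge1/(2D).\tag{4}$$

For each cluster $i$, let $\xi_i$ be one of its coordinates, scaled to norm one. Call $u$ *pure* if at most one $\xi_i(u)$ exceeds $\eta$. Its *type* is the first index maximizing $\xi_i(u)$.

Suppose the impure points have measure at least $1/(8D)$. Then, for two fixed clusters, both values lie in $(\eta,1]$ on a set of measure at least $1/(8D^3)$. Confining their log-ratio to a suitable interval of length $\eta$ gives (a). So assume that the impure measure is smaller.

Using orthonormal coordinates for $\|\cdot\|_\infty$, define
$$B_i=\big\{y\in W:\ \|y\|_\infty<2\sqrt D\,\xi_i(y),\ \ \xi_j(y)<2\sqrt D\,\eta\,\xi_i(y)\text{ for all }j\ne i\big\}.$$
By (4), the pure points in $B_i$ have measure at least $1/(4D)$. Unit vectors in $B_i$ have $\xi_i\ge1/(2D)$ and $\xi_j\le2\sqrt D\eta$ for $j\ne i$.

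If flats of mass $1/(10\sqrt D)$ miss some $B_i$, then (b) holds with $W'=B_i$. Assume otherwise. For $I_F=\{i:F\cap B_i=\emptyset\}$, we then have
$$\Pr_F[i\in I_F]\le1/(10\sqrt D)\quad\text{for every }i.\tag{5}$$

**Step 2: separating functionals.** Suppose $F$ meets $\bigcup_jB_j$. For each $i\in I_F$, choose a unit vector $y_{F,i}$ in this intersection at which $\xi_i$ is at least half its supremum over such vectors. The index $j$ with $y_{F,i}\in B_j$ is a *parent* of $F$.

Call $(F,F')$ *ordinary* if $F\ne F'$, the sets $I_F$ and $I_{F'}$ are disjoint, $I_{F'}$ contains no parent of $F$, and $I_F$ contains no parent of $F'$. By (5), two independent flats form an ordinary pair with probability at least $0.9$.

Fix an ordinary pair. The subspace $F\cap F'$ contains no strictly positive vector. By Stiemke's theorem of the alternative, a nonzero functional $h$ with nonnegative barycentric coefficients vanishes on it. Write $h=f+f'$, where $f$ vanishes on $F$ and $f'$ on $F'$. Make these choices once for each unordered pair.

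Split $h=\sum_ih_i$ according to clusters, and put
$$\varphi=f-\sum_{i\in I_F}h_i,\qquad\varphi'=f'-\sum_{i\in I_{F'}}h_i .$$
Within $\Delta$ we have
$$\varphi\le0\text{ on }F,\qquad\varphi'\le0\text{ on }F',\qquad\varphi+\varphi'=\sum_{i\notin I_F\cup I_{F'}}h_i\ge0.\tag{6}$$
If $\varphi$ and $\varphi'$ were both zero, then $h$ would be zero, because both flats meet $\Delta$. We may therefore scale so that $\max(|\varphi|,|\varphi'|)=1$.

On $W$, each $h_i$ is proportional to $\xi_i$ up to a factor $e^{D\eta}$. So there are $a_i\ge0$, equal to zero on $I_F\cup I_{F'}$, with
$$\sum_ia_i\xi_i\le\varphi+\varphi'\le e^{D\eta}\sum_ia_i\xi_i\quad\text{on }W.\tag{7}$$
Evaluating on $B_i$ shows that $a_i\le4D$.

**Step 3: the functionals vary within a type.** Draw a pure $u$, and then an independent pure $\tilde u$ of the same type $i$. The pair $(u,\tilde u)$ is exchangeable. Put
$$v=\xi_i(\tilde u)u-\xi_i(u)\tilde u,\qquad\sigma=\max(|\varphi(v)|,|\varphi'(v)|).$$
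By (7) and purity, $|\varphi(v)+\varphi'(v)|\le D^{O(1)}\eta$. We claim that every ordinary pair satisfies
$$\Pr_{u,\tilde u}[\sigma\ge\theta_0]\ge p.\tag{8}$$

Suppose not. Write $\approx$ for equality up to $D^{O(1)}\theta_0$, with an exponent independent of $C$. For each $i$, there is a pure $\tilde u_i\in B_i$ for which the pure $u$ of type $i$ with $\sigma\ge\theta_0$ have measure at most $4Dp$. Put
$$b_i=\varphi(\tilde u_i)/\xi_i(\tilde u_i),\qquad b_i'=a_i-b_i .$$
Then $\varphi(u)\approx\sum b_i\xi_i(u)$ outside a set of measure $1/(4D)$. By (4), this holds for all unit vectors. By (7), also $\varphi'\approx\sum b'_i\xi_i$ on unit vectors of $W$.

If $i\notin I_F\cup I_{F'}$, both flats meet $B_i$. By (6), $b_i$ and $b_i'$ are then nonpositive up to the error. Their sum is nonnegative, so both are $\approx0$. This applies in particular to every parent.

Hence $\varphi(y_{F,i})\approx0$ for $i\in I_F$. Since $\varphi=-\sum_{j\in I_F}h_j$ on $F$, we get $h_i(y_{F,i})\approx0$. By the choice of $y_{F,i}$, we have $h_i\approx0$ on all unit vectors of $F\cap\bigcup_jB_j$. The same is then true of $\varphi$, so $b_j\approx0$ for every $j\notin I_F$. Symmetrically, $b'_j\approx0$ for every $j\notin I_{F'}$.

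The sets $I_F$ and $I_{F'}$ are disjoint, and $b_j'=-b_j$ on both. So all coefficients are $\approx0$. For large $C$, this contradicts (4) and our scaling. This proves (8).

**Step 4: sampling.** By (8), each ordinary pair has an index $j<J$ and a power of two $q\ge p/2$ such that
$$\Pr[\sigma\ge\theta_j]\ge q,\qquad\Pr[\sigma\ge\theta_{j+1}]\le4q.$$
There are $O(\log^2D)$ choices of $(j,q)$. One choice therefore serves a symmetric set $\mathcal P$ of ordinary pairs with probability $\pi=\Omega(\log^{-2}D)$. Put $\theta=\theta_j$, $\theta'=\theta_{j+1}$ and $m=\lceil8\sqrt D/\pi\rceil$. For large $C$, we have $\theta\ge40m\theta'$.

Write $\varphi_{FF'}=\varphi$ for pairs in $\mathcal P$, and $\varphi_{FF'}=0$ otherwise. For fixed $F$, these functionals lie in the span of the annihilator of $F$ and the coordinates in the clusters of $I_F$. By (5), this space has expected dimension at most $2\sqrt D$.

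For each flat $F$, draw independent samples $F_1,\dots,F_m$ from $\nu$. Call $(F,F')$ *spanned* if $\varphi_{FF'}$ is a combination of the $\varphi_{FF_l}$ with coefficients in $[-1,1]$. By Cramer's rule, a maximum-volume basis of a finite set of vectors expresses the others with such coefficients. Exchangeability shows that a random pair fails to be spanned with probability at most $2\sqrt D/m\le\pi/4$.

Given $F$, its samples and $\tilde u$ of type $i$, define the linear functionals
$$\ell_0(y)=\xi_i(y),\qquad\ell_l(y)=\varphi_{FF_l}\big(\xi_i(\tilde u)y-\xi_i(y)\tilde u\big)\quad(1\le l\le m).$$
The *code* of $u$ lists their values at $u$, rounded toward zero to multiples of $\theta'$. Let $k$ count the nonzero entries with $l\ge1$. Averaging over all the random choices, $\mathbb Ek\le4m\pi q$.

Let $g$ be the $\nu$-mass of those $F'$ for which $(F,F')\in\mathcal P$ is spanned and
$$\sigma\ge\theta,\qquad\xi_i(\tilde u)\varphi'(u)\ge\theta/2.\tag{9}$$
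By (6), $\max(\varphi,\varphi')=\max(|\varphi|,|\varphi'|)$ on $\Delta$. So if $\sigma\ge\theta$, then (9) holds after possibly exchanging $u$ with $\tilde u$ and possibly exchanging $F$ with $F'$. The pairs in $\mathcal P$ that are spanned in both orders have probability at least $\pi/2$. By symmetry, $\mathbb Eg\ge\pi q/8$.

It follows that $\mathbb E[g-k/(64m)]\ge\pi q/16$. Thus $g>k/(64m)$ with probability at least $\pi q/16$. Moreover, $g>0$ implies $k\ge1$, because a spanned pair then has $|\varphi(v)|\ge\theta/2>m\theta'$.

**Step 5: the convex set.** At most $(5m/\theta')^{k+1}$ codes have a given value of $k$, and each type has measure at least $1/(4D)$. We can therefore fix $F$, its samples, $\tilde u$ and a code with $k\ge1$ that have the following property. The points $u$ with this code and with $g>k/(64m)$ have measure at least $\exp(-O(k\log^2D))$.

Let $W'$ consist of the rays of $W$ containing a vector $y$ at which every $\ell_l$ differs from the code by less than $\theta'$. It contains all these points. Eliminating the scale of $y$ describes $W'$ by $O(m^2)$ additional strict inequalities.

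Take one such $u$ and any $F'$ counted by $g$. By (6) and (7), the functional $\psi=a_i\xi_i-\varphi$ is nonpositive on $F'\cap W$. On the other hand,
$$\xi_i(\tilde u)\psi(y)=\psi(\tilde u)\xi_i(y)-\varphi\big(\xi_i(\tilde u)y-\xi_i(y)\tilde u\big)$$
is a combination of $\ell_0,\dots,\ell_m$ whose coefficients have absolute sum at most $m+3$. By (7), (9) and purity, its value at $u$ is at least $\theta/3$. Since $2\theta'(m+3)<\theta/3$, the functional $\psi$ is positive on $W'$.

So $F'$ misses $W'$. This proves (b) with $\varepsilon=k/(64m)$ and $\gamma=O(m\log^2D)$. ∎

### C. Convex Covers

**Proposition 2.** *Consider $n\ge1$ pairwise disjoint compact convex polytopes, each with at most $f$ faces. For every regular $\mu$, some open simplex of measure $\Omega_{d,f}(n^{-\alpha_0})$ meets at most one of them, where $\alpha_0=O(\sqrt D\log^5D)$.*

*Proof.* It suffices to avoid all faces of dimension less than $d$, counting each polytope as a face of itself. A simplex that avoids these faces lies inside any polytope it meets.

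Apply Proposition 1 with $\tau=1/\sqrt D$ to the affine hulls of the faces of codimension at least $\sqrt D$. We continue inside the resulting simplex.

Let $r=r(d)$ be a large constant, and give a face of codimension $j\ge1$ weight $(fr)^j$. Call a face meeting the current simplex $\Delta$ *spanning* if none of its proper faces meets $\Delta$. Charge each non-spanning face to a proper face that meets $\Delta$. This shows that non-spanning faces carry at most a fraction $1/r$ of the weight meeting $\Delta$.

Within $\Delta$, each spanning face coincides with its affine hull, and distinct spanning faces are disjoint. Starting from $W=\Delta$, apply Lemma 3 repeatedly. Each time, use $\mu$ conditioned on $W$ and the normalized weights of the spanning faces that still meet $W$. Stop when their total weight has dropped by a factor $r$.

Case (a) occurs fewer than $D$ times. The values $\varepsilon$ in case (b) sum to at most $\ln r+1$. The final set thus has $O_d(\log r)$ facets and relative measure $\Omega_d(r^{-\gamma})$. For large $r$, it contains a simplex of relative measure at least $r^{-\gamma-1}$, by (F1).

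Passing to this simplex multiplies the total weight by at most $2/r\le r^{-1/2}$. The initial weight is $O_{d,f}(n)$. Repeating until it is below one retains a fraction $\Omega_{d,f}(n^{-2\gamma-2})$ of the measure. ∎

A *block* is the solution set of $D$ non-strict affine inequalities, each with a unit coefficient vector. Closed simplices are blocks.

**Lemma 4.** *For any $n\ge1$ pairwise disjoint $s$-pieces, $\mathbb R^d$ is covered by $O_{d,s}(n^{\alpha_0+1})$ blocks, each of whose interiors meets at most one piece.*

*Proof.* Call such blocks *good*. Every sequence of blocks has a subsequence whose coefficients converge. The limit block contains all limits of points chosen from the blocks. Each of its interior points is eventually interior to the blocks. In particular, limits of good blocks are good.

Let $\mu$ be a finitely supported probability measure. Spread each atom over a cube of side $1/t$. Tighten each strict inequality of each piece by $1/t$, make it non-strict, and intersect with $[-t,t]^d$. Apply Proposition 2 and let $t\to\infty$ along a subsequence. By the properties above, we obtain a good block of $\mu$-measure at least $p_0=\Omega_{d,s}(n^{-\alpha_0})$.

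Now fix a finite point set. By the minimax theorem, some distribution on finitely many good blocks covers each point with probability at least $p_0$. Apply (F2), with each point representing the set of blocks that contain it. This covers the point set with $O_d(p_0^{-1}\log(2/p_0))$ good blocks.

Apply this to increasing finite sets with dense union, and pass to a convergent subsequence. The limit blocks are closed and cover a dense set. Hence they cover $\mathbb R^d$. ∎

### D. Transformation Procedure and Complexity

**Theorem 1.** *Let $d\ge2$. For any $n\ge2$ pairwise disjoint $s$-pieces in $\mathbb R^d$, there is a tree that returns the piece containing $x$, or reports that there is none. It has depth $O_{d,s}(\log n)$ and $O_{d,s}(n^\alpha)$ nodes, where*
$$\alpha=O(\sqrt d\log^5d).$$

*Proof.* A *state* consists of an affine subspace containing $x$ and a list of pieces restricted to that subspace. The list includes the piece containing $x$, if there is one. We begin with $\mathbb R^d$ and all the pieces. Fix a large constant $r=r(d,s)$. With $m$ pieces in the list, proceed as follows.

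1. If $m\le r$, test all constraints of the listed pieces and stop.
2. By (F2), choose $O_{d,s}(r\log r)$ pieces such that any block interior missing them meets at most $m/r$ listed pieces. Choose a second such net for the remaining pieces.
3. Apply Lemma 4, within the current subspace, to the union of the two nets. Each resulting block interior misses one of the nets. It therefore meets at most $m/r+1\le2m/r$ listed pieces.
4. Find the signs at $x$ of all inequalities of all the blocks. If $x$ lies on one of their hyperplanes, restrict to the first such hyperplane. Otherwise take the first block whose interior contains $x$, and keep the pieces meeting this interior.

Each round uses $O_{d,s}(1)$ tests. It either lowers the dimension or shrinks the list by a constant factor. This proves the depth bound.

Put $\beta=\alpha_0+2$. For large $r$, the number of blocks in a round is at most $\Lambda=\frac12(r/2)^\beta$. Let $T_k(m)$ be the largest number of state sequences starting in dimension $k$ with at most $m$ pieces. Then
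$$T_k(m)\le\Lambda\,T_k(2m/r)+D\Lambda\,T_{k-1}(m).$$
Induction gives $T_d(n)=O_{d,s}(n^\beta)$.

Many test outcomes can lead to the same state, so it remains to count leaves. A state sequence determines all the $O_{d,s}(\log n)$ tests made along it. By (F1), these tests have only $O_{d,s}(\log^dn)$ realizable outcomes in total. Delete unreachable branches and contract nodes with one child. The resulting tree has $O_{d,s}(n^\beta\log^dn)$ nodes, so we may take $\alpha=\beta+1$. ∎

Applied to $(d-1)$-simplices with disjoint relative interiors, Theorem 1 gives a BSP of size $O_d(n^\alpha)$. Indeed, a full-dimensional leaf cannot lie in one of the simplices, so its interior avoids them all.

**Theorem 2.** *Suppose that the policy of an NN controller on $\mathbb R^d$ has a description by $n\ge2$ pieces, each an $s$-piece. Then some tree with $O_{d,s}(n^\alpha)$ nodes and depth $O_{d,s}(\log n)$ agrees with the controller at every state.*

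*Proof.* Take the tree of Theorem 1. The domain of each leaf is convex, and it either lies in one piece or avoids all of them. By Definition 2, the policy is constant there. Label the leaf with this action. ∎

## V. Consequences for Verification

Suppose that each action induces affine dynamics. To check that one step maps a given polyhedron into another, it suffices to solve one linear feasibility problem per leaf and per constraint of the target. By Theorem 2, each target constraint requires $O_{d,s}(n^\alpha)$ such problems. Each has $d$ variables and $O_{d,s}(\log n)$ constraints from the controller.

In the one-shot formulation of [1] with horizon $T$, the controller contributes $O_{d,s}(Tn^\alpha)$ linear atoms and no auxiliary real variables. These bounds depend on the network only through its policy.

## VI. Case Study: A Hard Controller

The following adaptation of Chazelle's polyhedron [6] shows that the upper bounds are nearly sharp.

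**Proposition 3.** *Let $m(m+1)/2\le d$. For every $N\ge2$ there is a controller with two actions, two hidden layers and $O_d(N)$ neurons with the following properties. Its policy has a description by $O_d(N)$ relatively open simplices, and every equivalent tree has at least $(N/10)^m$ leaves.*

*Proof.* Use coordinates $y_i\in[0,N]$ for $1\le i\le m$ and $z_{ij}\in[0,N^2]$ for $1\le i<j\le m$. Set any other coordinates to zero. Write $w_{ij}=z_{ij}-y_iy_j$ and $\epsilon=1/(8mN^m)$. For each index $i$, integer $a\in[0,N]$ and signs $(\sigma_j)_{j>i}$, let
$$A_{i,a,\sigma}=\{y_i=a,\quad w_{li}=0\text{ for }l<i,\quad\sigma_jw_{ij}\ge\epsilon\text{ for }j>i\}.$$
Since $y_i$ is fixed, all these constraints are linear. We obtain $O_d(N)$ pairwise disjoint compact polytopes.

Let $v_A$ be the sum of the ReLUs of the constraint violations of $A$. Choose $\delta\in(0,1/4)$ so that the sets $\{v_A\le2\delta\}$ are disjoint. Take the network with outputs $\sum_A\mathrm{ReLU}(2\delta-v_A)$ and $\delta$. It selects the first action exactly on the polytopes $\{v_A\le\delta\}$. Triangulating these gives the description.

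Consider a leaf with the second action. Let $E$ be the set of $y\in[0,N]^m$ for which the point with $w=0$ reaches this leaf. On the chord joining the points of $y$ and $y'$, we have
$$w_{ij}=t(1-t)(y'_i-y_i)(y_j'-y_j),\qquad 0\le t\le1 .$$
Suppose $y,y'\in E$ agree before coordinate $i$, differ by at least $2$ in coordinate $i$, and differ by at least $4\epsilon$ in every later coordinate. Then the middle half of the chord meets some $A_{i,a,\sigma}$. This contradicts the convexity of the leaf.

Let $V_i$ be the supremum of the volumes of slices of $E$ with the first $i-1$ coordinates fixed, and put $V_{m+1}=1$. Comparing all points of a slice with one of them gives
$$V_i\le4V_{i+1}+8m\epsilon N^m=4V_{i+1}+1 .$$
So $E$ has volume at most $5^m$.

The second action is taken whenever every $y_i$ is at distance at least $1/4$ from the integers. These $y$ have volume $(N/2)^m$, which gives the bound. ∎

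## VII. Conclusion

The worst-case size of an exact tree for a decision boundary of $n$ simplices in $\mathbb R^d$ has exponent between $\sqrt{2d}-O(1)$ and $O(\sqrt d\log^5d)$. The upper bound holds for arbitrary disjoint simplices and is achieved with logarithmic depth. It remains open to remove the polylogarithmic factor, to find the exact exponents in small dimensions, and to build such trees efficiently from the weights of a network.
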